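# The Limits of Hessian-Aided and Higher-Order Error Compensation in Compressed Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient compression saves communication but leaves a residual error in the solution. Hessian-aided error compensation stops compression errors from accumulating on single-worker quadratic problems. This paper determines how much derivative information can help beyond quadratics. Let $\delta$ be the step-size times the compression error bound. Consider $\mu$-strongly convex objectives on $\mathbb R^d$ with condition number $\kappa$ and an $M$-Lipschitz $p$th derivative, $p\ge2$. For one worker and the rounding quantizer, we prove that every scheme which observes the objective only at its iterates has worst-case error of order at least $\delta+\min\{M\delta^p/\mu,\sqrt\kappa\,\delta\}$, for a number of iterations exponential in $d/\kappa$. The scheme may be randomized and may use derivatives of all orders. Gradients alone attain this bound, up to a constant depending on $p$. For $p=2$, a fixed combination of the last three errors does so for any number of workers. For larger $p$, one worker does so along a subsequence of iterates, with polylogarithmic overhead. With unlimited iterations, the optimal single-worker error drops to order $\delta+\min\{\sqrt{M\delta^{p+1}/\mu},\sqrt\kappa\,\delta\}$.

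## I. Introduction

Large optimization problems are often shared among workers that send gradients to a master node. These messages can cost more than the computations that produce them, so they are commonly compressed. With a fixed step-size and a fixed resolution, the iterates then reach only a neighborhood of the solution.

Error compensation shrinks this neighborhood by adding past compression errors to later messages [2]–[4]. For contractive compressors, tight analyses of particular methods are now available [5]. Our concern is compressors with absolute error at most $\epsilon$, used with step-size $\gamma$. For these, the guarantees for classical compensation in [6], [7] give a distance to the solution of order $\sqrt\kappa\,\gamma\epsilon$.

Khirirat, Magnússon and Johansson [1] proposed to weight the stored error using the Hessian. On a quadratic problem with one worker, their residual error is $\gamma\epsilon$, whatever the condition number. On general strongly convex problems, their bound at $\gamma=2/(\mu+L)$ is $(1+2\kappa)\gamma\epsilon$ [1, Theorems 4 and 5]. Lin, Kostina and Hassibi [8] remove the accumulation for one worker by evaluating gradients away from the iterates. That is not possible when gradients are measured from decisions already in force, as in the resource allocation problems that motivate [1].

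This paper asks how small the error can be made from information at the iterates, and whether Hessians are needed to get there. The main result is a lower bound for one worker with the rounding quantizer. It holds at every order of smoothness and against every such scheme. We match it using gradients only. In particular, for Lipschitz Hessians, a Hessian-free scheme replaces the residual $\sqrt\kappa\,\gamma\epsilon$ of [6], [7] by $\gamma\epsilon+M\gamma^2\epsilon^2/\mu$ whenever the latter is smaller. We also show that the error can be lowered further, by up to a factor of order $\kappa^{1/4}$, but in high dimension only after exponentially many iterations.

Several ingredients are borrowed. Hiding a random direction by concentration of measure follows lower bounds for erroneous function values [11], [12]. The new difficulty is that our oracle is exact, returns every derivative, and must come from a highly smooth convex function. The cubic term in our construction resembles the source of drift under anticorrelated noise [13]. The three-step memory is third-order sigma-delta modulation (see, e.g., [10]), and two-step memories were used for momentum-type methods in [8], [9]. Its analysis starts from the virtual iterates of [3], [4].

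**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear forms. For an integer $p\ge2$, $\mathcal F_p(\mu,L,M)$ is the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient and $M$-Lipschitz $p$th derivative $D^pf$. The minimizer is $x^\star$. We set
$$\kappa=L/\mu,\qquad \delta=\gamma\epsilon,\qquad \nu=M\delta^{p-1}/\mu,$$
and define two accuracy levels,
$$\Phi=\delta\big(1+\min\{\nu,\sqrt\kappa\}\big),\qquad \Psi=\delta\big(1+\min\{\sqrt\nu,\sqrt\kappa\}\big).$$
Constants $C$, $C_j$, $c_p$ are positive, depend only on their subscripts, and may change between lines. None depends on $d$.

## II. Motivation and Preliminary Results

This section fixes the model and then finds what the Hessian-aided scheme achieves outside the quadratic case.

### A. Distributed Optimization and Gradient Compression

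The objective is $f=\frac1n\sum_{i=1}^nf_i$, where worker $i$ holds $f_i$. At iteration $k$, worker $i$ chooses a vector $v_i^k$ and transmits $Q(v_i^k)$. The iterate and the compression errors are
$$x^{k+1}=x^k-\frac\gamma n\sum_{i=1}^nQ(v_i^k),\qquad e_i^{k+1}=v_i^k-Q(v_i^k),\tag{1}$$
with $e_i^k=0$ for $k\le0$. As in [1], the case $n=1$ is called full gradient communication and the general case partial gradient communication.

**Definition 1** ([1]). A map $Q$ is an *$\epsilon$-compressor* if $\|Q(v)-v\|\le\epsilon$ for all $v\in\mathbb R^d$.

The *rounding quantizer* maps $v$ to a nearest point of $\Delta\mathbb Z^d$. It is an $\epsilon$-compressor with $\epsilon=\Delta\sqrt d/2$, and we always use this value for it.

### B. Error Compensation and an Illustrative Example

**Definition 2.** For $n=1$, a *local scheme* chooses $v^k$ as a measurable function of a random seed, of $x^0,\dots,x^k$, and of the values and all existing derivatives of $f$ at these points. The rule may depend on $Q$, $\gamma$ and the parameters of the function class.

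Memory and computation are unrestricted. The definition covers direct compression, classical compensation, and the Hessian-aided rule of [1],
$$v^k=\nabla f(x^k)+\big(I-\gamma\nabla^2f(x^k)\big)e^k,\tag{2}$$
together with its diagonal and BFGS variants.

**Example 1.** Let $f\in\mathcal F_2(\mu,L,M)$ and $\gamma<1/L$. Under (2), the point $y^k=x^k-\gamma e^k$ satisfies
$$y^{k+1}=y^k-\gamma\big[\nabla f(x^k)+\nabla^2f(x^k)(y^k-x^k)\big].$$
The bracket is within $M\delta^2/2$ of $\nabla f(y^k)$. Lemma 1 in Appendix A therefore gives
$$\|x^k-x^\star\|\le(1-\gamma\mu)^k\|x^0-x^\star\|+\delta(1+\nu/2).\tag{3}$$

This residual is attained whenever $\nu\le\kappa-1$. Take $d=1$, the rounding quantizer, $x^0=\delta(1+\nu/2)$, and
$$f'(0)=0,\qquad f''(x)=\mu+M\min\{\max\{x-x^0+\delta,0\},\delta\}.$$
With $\lambda=\gamma f''(x^0)\in(0,1)$, we have $f'(x^0)=\mu\delta(1+\nu)=\lambda\epsilon$. If $x^k=x^0$ and $e^k\in[0,\epsilon)$, then $v^k=\lambda\epsilon+(1-\lambda)e^k$ lies in $[0,\epsilon)$ and is rounded to zero. By induction, $x^k=x^0$ for all $k$, while $x^\star=0$.

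The term $\nu\delta$ is a Taylor remainder. One might hope to cancel it with a longer memory, randomization or further derivatives. The next section shows that, for $\nu\le\sqrt\kappa$ and in high dimension, this takes exponentially many iterations.

## III. The Limits of Error Compensation

### A. Full Gradient Communication: Lower Bound

**Theorem 1.** *Consider (1) with $n=1$, $d\ge2$, the rounding quantizer, any $\gamma>0$ and any $x^0$. For each $p\ge2$ there is $c_p>0$ such that the following hold for all $0<\mu\le L$, $M\ge0$ and every local scheme.*

*a) (finite horizon) For every $T$ there is an infinitely differentiable $f\in\mathcal F_p(\mu,L,M)$ with $\|x^0-x^\star\|\le\Phi$ such that*
$$\mathbf P\Big(\min_{0\le k\le T}\|x^k-x^\star\|\ge c_p\Phi\Big)\ge1-2(T+1)e^{-d/\kappa}.$$

*b) (unlimited horizon) There is an infinitely differentiable $f\in\mathcal F_p(\mu,L,M)$ with $\|x^0-x^\star\|\le\Psi$ such that*
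$$\limsup_{k\to\infty}\mathbf E\|x^k-x^\star\|\ge c_p\Psi.$$

*Proof.* See Appendix B.

The probability in part a) is at least $1/2$ as long as $T+1\le e^{d/\kappa}/4$. On such horizons, and for $p=2$, the residual (3) of the Hessian-aided scheme is optimal up to a constant when $\nu\le\sqrt\kappa$, that is, when $M\delta\le\sqrt{\mu L}$.

The proof uses a tube of radius proportional to $\delta$ that no lattice point enters. Inside the tube, the objective slopes downward in a hidden direction. Outside the tube, the slope is cancelled exactly at all points nearly orthogonal to that direction. A cubic term keeps the function convex without enlarging its higher derivatives.

The only property of $Q$ used is that its values lie in $\Delta\mathbb Z^d$. The bound, with $\delta=\gamma\Delta\sqrt d/2$, therefore also covers stochastic rounding. It applies to $n$ workers that run a common deterministic rule, since they can be given identical data. We make no such claim for several workers that randomize independently.

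### B. The Role of the Horizon

The restriction on $T$ in part a) is necessary.

**Theorem 2.** *Let $n=1$, $\gamma>0$, $R_0>0$, and let $Q$ be an $\epsilon$-compressor. There is a deterministic local scheme such that, for every $f\in\mathcal F_p(\mu,L,M)$ with $\|x^0-x^\star\|\le R_0$,*
$$\|x^k-x^\star\|\le3\Psi\qquad\text{for all }k>(1+2R_0/\delta)^d.$$

*Proof.* See Appendix C.

Together with Theorem 1-b), this identifies $\Psi$ as the optimal order of the error when iterations are free. At $\nu=\sqrt\kappa$, the level $\Psi$ is of order $\kappa^{1/4}\delta$, while $\Phi$ is of order $\kappa^{1/2}\delta$. The lattice thus holds enough information to beat $\Phi$, but in high dimension no scheme finds it quickly.

## IV. Hessian-Free Error Compensation

We now attain $\Phi$ without second derivatives. Subsection IV-A treats Lipschitz Hessians, and Subsection IV-B treats every order of smoothness.

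### A. Partial Gradient Communication

Let $g_i^k$ be the possibly stochastic gradient of worker $i$ at $x^k$. Consider the rule
$$v_i^k=g_i^k+3e_i^k-3e_i^{k-1}+e_i^{k-2}.\tag{4}$$
The errors then enter (1) through their third difference. This suppresses the slowly varying components that gradient descent would otherwise accumulate.

Write $\frac1n\sum_ig_i^k=\nabla f(x^k)+\xi^k$. We assume that, conditionally on the past,
$$\mathbf E\,\xi^k=0,\qquad \mathbf E\|\xi^k\|^2\le\sigma^2.\tag{5}$$

**Theorem 3.** *Let $f\in\mathcal F_2(\mu,L,M)$ and $\gamma\le1/L$, let $Q$ be an $\epsilon$-compressor, and assume (5). For any $n$, the iterates of (1) and (4) satisfy*
$$\mathbf E\|x^k-x^\star\|^2\le C\Big[\Big(1-\frac{\gamma\mu}4\Big)^k\|x^0-x^\star\|^2+\frac{\gamma\sigma^2}\mu+\Phi^2\Big].$$
*If $f$ is only $\mu$-strongly convex with $L$-Lipschitz gradient, the same bound holds with $\kappa\delta^2$ in place of $\Phi^2$.*

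*Proof.* See Appendix D.

For $\sigma=0$, the residual matches Theorem 1-a) with $p=2$ for every value of $M$, although the rule does not know $M$. Smoothness and convexity are required only of the average $f$. Larger step-sizes can be handled by applying (4) to $f/(\gamma L)$, which leaves $\Phi$ unchanged.

**Remark 1** (Comparison to existing schemes). When $M\delta\le\mu$, the compression residual of (4) is $O(\gamma\epsilon)$. The order obtained in [1] for one worker and quadratic objectives thus extends to many workers and non-quadratic objectives. In this regime it improves the distance bound implied by [6], [7] by a factor of order $\sqrt\kappa$. We do not claim to improve their bounds on function values. At the other extreme, $\nu=\kappa-1$, Example 1 shows that the Hessian-aided residual can exceed that of (4) by a factor of order $\sqrt\kappa$.

### B. Full Gradient Communication and Higher-Order Smoothness

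For $p\ge3$, the term $M\delta^p/\mu$ suggests a Taylor expansion with $p$ derivatives. Finite differences are not an immediate substitute, because compression displaces every evaluation point. We correct these displacements recursively.

**Theorem 4.** *Let $n=1$, $p\ge2$, $\gamma>0$, and let $Q$ be an $\epsilon$-compressor. There are an integer*
$$N\le p\,(1+\log_2\kappa)^{\ln p/\ln(1+1/p)}$$
*and a deterministic local scheme that uses only exact gradients, such that for all $f\in\mathcal F_p(\mu,L,M)$ and $l\ge0$,*
$$\|x^{lN+1}-x^\star\|\le(1-1/\kappa)^l\|x^0-x^\star\|+C_p\,\delta(1+\nu).$$

*Proof.* See Appendix E.

Using this scheme when $\nu\le\sqrt\kappa$, and (4) otherwise, gives residual $C_p\Phi$ for every $p$.

### C. Algorithm Complexity

Rule (4) stores three vectors per worker and adds $O(d)$ operations per iteration. It changes the compressor input by at most $7\epsilon$. The scheme of Theorem 4 spends $N$ iterations per gradient step, independently of $d$. Its intermediate iterates are probes and may lie far from $x^\star$, so its purpose is mainly to show that Theorem 1 is tight. We have not optimized any constants.

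## V. Conclusion

For one worker with the rounding quantizer and information at the iterates, the optimal worst-case residual has order $\Phi$ in high dimension on subexponential horizons, and order $\Psi$ on unlimited horizons. In the first regime, Hessians and higher derivatives improve the residual by at most a constant factor depending on $p$. For Lipschitz Hessians, three stored errors suffice to reach $\Phi$.

The transition from $\Phi$ to $\Psi$ at intermediate horizons remains open. So does the optimal dependence on the number of independently randomizing workers.

## Appendix A: Review of Useful Lemmas

**Lemma 1** (standard; see [14, Section 2.1]). *If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<\gamma\le1/L$, then*
$$\|x-\gamma\nabla f(x)-x^\star\|\le(1-\gamma\mu)\|x-x^\star\|,$$
$$\langle\nabla f(x),x-x^\star\rangle\ge\max\{\mu\|x-x^\star\|^2,\ \|\nabla f(x)\|^2/L\}.$$

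**Lemma 2** ([15, Lemma 2.2]). *If $u$ is uniform on the unit sphere of $\mathbb R^m$, $\|s\|\le1$ and $0<\alpha\le1/2$, then $\mathbf P(|\langle u,s\rangle|\ge\alpha)\le2e^{-m\alpha^2/2}$.*

**Lemma 3.** *For a symmetric matrix $0\preceq B\preceq I$, let $P_0(B)=B$, $P_1(B)=-B-B^2$ and $P_j(B)=B^3(I-B)^{j-2}$ for $j\ge2$. For any two such matrices $B,\tilde B$,*
$$\sum_{j\ge0}\|P_j(B)\|\le7,\qquad \sum_{j\ge0}\|P_j(B)-P_j(\tilde B)\|\le49\|B-\tilde B\|.$$

*Proof.* Put $A=I-B$, $\tilde A=I-\tilde B$ and $E=A-\tilde A$. Since $(m+1)\lambda(1-\lambda)^m\le1$ on $[0,1]$, we have $\|BA^m\|\le1/(m+1)$, and likewise for $\tilde B$.

Use $BA^m=A^m-A^{m+1}$ and $A^m-\tilde A^m=\sum_{i<m}A^iE\tilde A^{m-1-i}$. With $h=\lfloor m/2\rfloor$, pairing terms gives
$$BA^m-\tilde B\tilde A^m=\sum_{i=0}^{h-1}A^iE\tilde A^{m-1-i}\tilde B+\sum_{i=h}^{m-1}BA^iE\tilde A^{m-1-i}-A^hE\tilde A^{m-h}.$$
The norm of the right side is at most
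$$\Big(\frac h{m-h+1}+\frac{m-h}{h+1}+1\Big)\|E\|\le3\|E\|.$$

For $l\ge0$ and $m=\lfloor l/3\rfloor$, the matrix $B^3A^l$ is a product of three factors, each equal to $BA^m$ or $BA^{m+1}$. Hence
$$\|B^3A^l\|\le(m+1)^{-3},\qquad \|B^3A^l-\tilde B^3\tilde A^l\|\le9(m+1)^{-2}\|E\|.$$
Each $m$ arises from three values of $l$. Including $P_0$ and $P_1$, the two sums are at most $3+3\sum_{m\ge1}m^{-3}<7$ and $(4+27\pi^2/6)\|E\|\le49\|E\|$. ∎

## Appendix B: Proof of Theorem 1

Let $m=\lfloor d/2\rfloor$ and write $x=(s,t)\in\mathbb R^m\times\mathbb R^{d-m}$. We first construct the hard functions in normalized units.

**Lemma 4.** *Let $R\ge1$ and $1\le W\le5R$. There are infinitely differentiable functions $F_0$ and $F_u$, indexed by unit vectors $u\in\mathbb R^m$, with the following properties.*

*(i) Each of them satisfies $I\preceq\nabla^2F\preceq C_2R^2I$, and $\|D^jF\|\le C_jRW$ for all $j\ge3$.*

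*(ii) The minimizer of $F_u$ is $(Ru,0)$.*

*(iii) $F_u=F_0$ on the open set $\{\|x\|>4R\}\cup\{\|t\|>2,\ |\langle u,s\rangle|<W\}$.*

*Proof.* **Construction.** Fix a smooth nondecreasing function $\eta$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. Let
$$\psi(z)=\int_0^z\eta,\qquad \zeta(z)=z-\psi(z)+\psi(-z).$$
Then $\psi=0$ on $(-\infty,1]$ and $\zeta(z)=z$ on $[-1,1]$. For a constant $c_0\in[1,2]$ and all $z\ge2$, we have $\psi(z)=z-c_0$ and $\zeta(\pm z)=\pm c_0$.

Put $b=\sqrt{W^2+\|t\|^2}$ and $\omega=\eta(\|t\|)$, so that $0\le\omega\le\|t\|^2$. For $r\in\mathbb R$, define
$$G(r,t)=\|t\|^2\,b\,\psi(r/b)+\omega\,b\,\zeta(r/b)-r,$$
$$g_u(x)=\|s\|^2\|t\|^2+R\,G(\langle u,s\rangle,t).$$

We also need two radial functions,
$$\chi(x)=1-\eta(\|x\|-2),\qquad h(x)=\int_0^{\|x\|}\psi.$$
The cutoff $\chi$ equals one for $\|x\|\le3$ and zero for $\|x\|\ge4$. The function $h$ vanishes on the unit ball. Its Hessian has eigenvalues $\eta(\|x\|)$ and $\psi(\|x\|)/\|x\|$. Thus $h$ is convex, and $\nabla^2h\succeq I/3$ for $\|x\|\ge3$. For $\|x\|\ge2$ it equals $\|x\|^2/2-c_0\|x\|$ plus a constant, so $D^jh$ is bounded for each $j\ge2$.

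With an absolute constant $K$ chosen below, set
$$F_u(x)=\tfrac12\|x\|^2+KR^2\|t\|^2+KR^4h(x/R)+\chi(x/R)\,g_u(x).$$
Define $F_0$ by the same formula with $G$ replaced by zero. All estimates below apply to it as well.

**Property (iii).** If $\|t\|>2$ and $|r|<W$, then $\omega=1$ and $|r/b|<1$, so $G=0$. If $\|x\|>4R$, the cutoff vanishes.

**Derivative bounds.** By polarization, it suffices to bound derivatives along lines. Every line lies in a two-dimensional subspace, and $\chi$, $h$ and $G(r,\cdot)$ are rotation invariant. The constants for these functions therefore do not depend on $d$.

We work on $\|x\|\le4R$, where $|r|\le4R$ and $1\le b\le7R$. The functions $b$, $b\psi(r/b)$ and $b\zeta(r/b)$ are smooth for $b>0$ and homogeneous of degree one in $(W,r,t)$. By compactness of $\{b=1,\ |r|\le3\}$, their $j$th derivatives are at most $C_jb^{1-j}$ when $|r|\le3b$. For $b$ itself this holds for all $r$. When $|r|>2b$, we have $b\zeta(r/b)=\pm c_0b$, and $b\psi(r/b)$ is either $0$ or $r-c_0b$.

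It follows that the first term of $G$ has $j$th derivative at most $C_j(b^{3-j}+R^{3-j})$. Here $R^{3-j}$ accounts for the cubic polynomial $\|t\|^2r$. The second term of $G$ is at most $CR$ in size. Its derivatives of order $j\ge1$ are at most $C_jW$, because the derivatives of $\omega$ are bounded and vanish unless $\|t\|\le2$, where $b\le3W$. Altogether,
$$\|D^jG\|\le C_j(R^{3-j}+W),\qquad j\ge0.\tag{6}$$
The $j$th derivative of $\|s\|^2\|t\|^2$ is at most $C_jR^{4-j}$. The product rule now gives, on all of $\mathbb R^d$,
$$\|D^j[\chi(x/R)g_u(x)]\|\le C_j(R^{4-j}+RW).\tag{7}$$
Also $\|D^j[R^4h(x/R)]\|\le C_jR^{4-j}$ for $j\ge2$. Since $1\le W\le5R$, the upper bounds in (i) follow.

**Strong convexity.** With $z=r/b$, differentiation gives
$$G_r=\|t\|^2\eta(z)+\omega\zeta'(z)-1,$$
$$G_{rr}=\frac{(\|t\|^2-\omega)\eta'(z)+\omega\eta'(-z)}b\ge0,$$
$$\nabla_tG_r=2\eta(z)t+\zeta'(z)\nabla\omega-\big(\|t\|^2\eta'(z)+\omega\zeta''(z)\big)\frac{z\,t}{b^2}.$$
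The functions $\eta'$ and $\zeta''$ vanish for $|z|>2$, and $\nabla\omega$ vanishes for $\|t\|<1$. Together with $\omega\le\|t\|^2\le b^2$, this yields $\|\nabla_tG_r\|\le C\|t\|$.

Let $\|x\|<3R$, where the cutoff equals one. The second derivative of $g_u$ in a direction $(v,w)$ is
$$\begin{aligned}&2\|t\|^2\|v\|^2+8\langle s,v\rangle\langle t,w\rangle+2\|s\|^2\|w\|^2\\&\quad+R\big(G_{rr}\langle u,v\rangle^2+2\langle u,v\rangle\langle\nabla_tG_r,w\rangle+\langle w,\nabla_t^2G\,w\rangle\big).\end{aligned}$$
By the estimates above and (6) with $j=2$, this is at least
$$2\|t\|^2\|v\|^2-CR\|t\|\|v\|\|w\|-CR^2\|w\|^2.$$
Completing the square bounds it below by $-CR^2\|w\|^2$. For large $K$, the term $KR^2\|t\|^2$ absorbs this.

For $\|x\|\ge3R$, the Hessian of $KR^4h(x/R)$ is at least $(KR^2/3)I$. For large $K$, it absorbs the bound $CR^2$ from (7). Thus $\nabla^2F_u\succeq I$ everywhere, which completes (i).

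**Property (ii).** The function $F_u$ is even in $t$, so its $t$-gradient vanishes at $t=0$. For $\|s\|<3R$,
$$F_u(s,0)=\tfrac12\|s\|^2-R\langle u,s\rangle+KR^4h\big((s,0)/R\big).$$
Since $\nabla h=0$ on the closed unit ball, the $s$-gradient vanishes at $s=Ru$. ∎

**Placing the lattice.** Translate coordinates so that $x^0$ has $s=0$ and every entry of $t$ equal to $\gamma\Delta/2$. All iterates lie in $x^0+\gamma\Delta\mathbb Z^d$. With $\ell=\delta/3$, they therefore satisfy
$$\|t\|\ge\tfrac12\gamma\Delta\sqrt{d-m}\ge\delta/\sqrt2>2\ell.\tag{8}$$
Put $f_u(x)=\mu\ell^2F_u(x/\ell)$, and define $f_0$ likewise. With the constants of Lemma 4(i), these functions belong to $\mathcal F_p(\mu,L,M)$ provided
$$C_2R^2\le\kappa,\qquad 3^{p-1}C_{p+1}RW\le\nu.\tag{9}$$
Choose $a\in(0,1/20]$ with $C_2a^2\le1$ and $5\cdot3^{p-1}C_{p+1}a\le1$. We prove the theorem with $c_p=a/12$.

### A. Proof of Theorem 1-a)

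Take $R=a\min\{\nu,\sqrt\kappa\}$ and $W=1$. If $R<1$, then $\Phi\le2\delta/a$, and (8) proves the claim for $f(x)=\frac\mu2\|x\|^2$.

Suppose that $R\ge1$. Then (9) holds and $\Phi\le2\delta R/a$. The minimizer $\ell(Ru,0)$ of $f_u$ is within $\delta+\ell R\le\Phi$ of $x^0$.

Run the scheme on $f_0$, and write its iterates as $\ell(s^k,t^k)$. Draw $u$ uniformly from the sphere, independently of the seed. Let $\mathcal E$ be the event that, for every $k\le T$,
$$\|s^k\|>4R\qquad\text{or}\qquad|\langle u,s^k\rangle|<1/2.$$
Apply Lemma 2 with $\alpha=1/(8R)$, conditionally on the seed. Since $m\ge d/3$ and $R^2\le\kappa/400$,
$$\mathbf P(\mathcal E^c)\le2(T+1)e^{-m/(128R^2)}\le2(T+1)e^{-d/\kappa}.$$
By averaging, some fixed $u$ satisfies this bound over the seed alone.

On $\mathcal E$, Lemma 4(iii) and (8) show that $f_u=f_0$ in a neighborhood of each of these iterates. By induction, the runs on $f_u$ and $f_0$ coincide up to time $T$. Both alternatives in $\mathcal E$ imply $\|s^k-Ru\|\ge R/2$. Hence the run on $f_u$ satisfies
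$$\|x^k-x^\star\|\ge\ell R/2\ge a\Phi/12\qquad\text{for all }k\le T.\qquad∎$$

### B. Proof of Theorem 1-b)

Take $R=a\min\{\sqrt\nu,\sqrt\kappa\}$ and $W=5R$. The case $R<1$ is handled as above. Otherwise (9) holds, $\Psi\le2\delta R/a$, and the minimizer of $f_u$ is within $\Psi$ of $x^0$.

Since $W>4R$, the set in Lemma 4(iii) contains every point with $\|t\|>2$. By (8), the runs on $f_u$ and $f_{-u}$ coincide forever. Their minimizers are $2\ell R$ apart, so at each $k$ the two expected errors sum to at least $2\ell R$. For one of the two functions, the limit superior is therefore at least $\ell R\ge a\Psi/6$. ∎

## Appendix C: Proof of Theorem 2

For any target $z$, the input $v^k=(x^k-z)/\gamma$ gives $\|x^{k+1}-z\|\le\delta$. We call this *steering to $z$*; the idea also underlies [8].

The ball of radius $R_0$ about $x^0$ has a $\delta$-net with at most $(1+2R_0/\delta)^d$ points. Steer to each of them in turn. Some visited iterate is then within $2\delta$ of $x^\star$.

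At each visited iterate, form the Taylor polynomial of $f$, of degree $p$ if $\nu\le\kappa$ and of degree one otherwise. On the closed ball of radius $2\delta$ about that iterate, its error is at most $M(2\delta)^{p+1}/(p+1)!$ or $2L\delta^2$, respectively. In either case, the error is at most $\tau=2\mu\delta^2\min\{\nu,\kappa\}$.

Minimize each polynomial over its ball, and let $\hat y$ attain the smallest of these minima. Then $f(\hat y)\le f(x^\star)+2\tau$. Strong convexity gives
$$\|\hat y-x^\star\|^2\le8\delta^2\min\{\nu,\kappa\}.$$
Steering to $\hat y$ at every later iteration keeps the error at most $3\Psi$. ∎

## Appendix D: Proof of Theorem 3

Translate so that $x^\star=0$, and let $\beta=1-\gamma\mu/4$. Define
$$w^k=\frac\gamma n\sum_ie_i^k,\qquad a^k=w^k-2w^{k-1}+w^{k-2},\qquad y^k=x^k-a^k.$$
Then $\|w^k\|\le\delta$, $\|a^k\|\le4\delta$ and $y^0=x^0$. Equations (1) and (4) give
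$$y^{k+1}=y^k-\gamma\big(\nabla f(x^k)+\xi^k\big).\tag{10}$$

### A. A Bound Without Hessian Regularity

By Lemma 1 and Young's inequality,
$$2\langle\nabla f(x^k),x^k\rangle\ge\frac\mu2\|x^k\|^2+\frac3{2L}\|\nabla f(x^k)\|^2,$$
$$2\langle\nabla f(x^k),a^k\rangle\le\frac1{4L}\|\nabla f(x^k)\|^2+4L\|a^k\|^2,$$
and $\|x^k\|^2\ge\frac12\|y^k\|^2-\|a^k\|^2$. Expand the squared norm of (10) and insert these bounds. Using (5) and $\gamma\le1/L$, we obtain
$$\mathbf E\|y^{k+1}\|^2+\frac\gamma{4L}\mathbf E\|\nabla f(x^k)\|^2\le\beta\,\mathbf E\|y^k\|^2+72\gamma L\delta^2+\gamma^2\sigma^2.\tag{11}$$
Consequently,
$$\mathbf E\|y^k\|^2\le\beta^k\|x^0\|^2+288\kappa\delta^2+4\gamma\sigma^2/\mu.$$
Since $\|x^k-y^k\|\le4\delta$, this proves the last statement of the theorem. It also proves the first statement when $\nu\ge\sqrt\kappa$.

### B. The Case $\nu<\sqrt\kappa$

We subtract from $y^k$ the response that a quadratic with the current Hessian would have had to all past errors. For symmetric $0\preceq B\preceq I$, define
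$$c^0(B)=0,\qquad c^{k+1}(B)=(I-B)c^k(B)-Ba^k.$$
Solving the recursion and collecting the coefficient of each $w^j$ gives
$$c^k(B)=-\sum_{j\ge0}P_j(B)w^{k-1-j}.$$
By Lemma 3,
$$\|c^k(B)\|\le7\delta,\qquad\|c^k(B)-c^k(\tilde B)\|\le49\delta\|B-\tilde B\|.\tag{12}$$

Let $B_k=\gamma\nabla^2f(y^k)$ and $z^k=y^k-c^k(B_k)$. Then $z^0=x^0$ and $\|x^k-z^k\|\le11\delta$. The point $z^k$ is determined before $\xi^k$ is drawn. Moreover,
$$c^{k+1}(B_k)=c^k(B_k)-B_k(x^k-z^k).$$
Combining this with (10) yields
$$z^{k+1}=z^k-\gamma\nabla f(z^k)-\gamma\xi^k+r^k,\tag{13}$$
where
$$r^k=\gamma\big[\nabla f(z^k)-\nabla f(x^k)-\nabla^2f(y^k)(z^k-x^k)\big]+c^{k+1}(B_k)-c^{k+1}(B_{k+1}).$$

Taylor expansion about $y^k$ bounds the bracket by $\frac M2(7^2+4^2)\delta^2$. By (12), the remaining difference is at most $49\gamma M\delta\|y^{k+1}-y^k\|$. Therefore
$$\|r^k\|\le49\gamma M\delta\big(\delta+\gamma\|\nabla f(x^k)+\xi^k\|\big).$$
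Put $\theta=M^2\delta^2/(\mu L)=\nu^2/\kappa<1$ and $K=98^2$. By (5) and $\gamma L\le1$,
$$\frac2{\gamma\mu}\mathbf E\|r^k\|^2\le K\theta\Big(\gamma L\delta^2+\frac\gamma L\mathbf E\|\nabla f(x^k)\|^2+\gamma^2\sigma^2\Big).\tag{14}$$

Apply the inequality $\|v+r\|^2\le(1+\gamma\mu)\|v\|^2+\frac2{\gamma\mu}\|r\|^2$ to (13). Lemma 1, (5) and $(1+\gamma\mu)(1-\gamma\mu)^2\le\beta$ give
$$\mathbf E\|z^{k+1}\|^2\le\beta\,\mathbf E\|z^k\|^2+2\gamma^2\sigma^2+\frac2{\gamma\mu}\mathbf E\|r^k\|^2.$$
Insert (14) and add $4K\theta$ times (11). The gradient terms cancel, so $V^k=\mathbf E\|z^k\|^2+4K\theta\,\mathbf E\|y^k\|^2$ satisfies
$$V^{k+1}\le\beta V^k+289K\theta\gamma L\delta^2+(2+5K)\gamma^2\sigma^2.$$
Since $V^0\le(1+4K)\|x^0\|^2$ and $\theta\kappa=\nu^2$, it follows that
$$\mathbf E\|z^k\|^2\le C\big(\beta^k\|x^0\|^2+\nu^2\delta^2+\gamma\sigma^2/\mu\big).$$
The bound $\|x^k-z^k\|\le11\delta$ completes the proof. ∎

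## Appendix E: Proof of Theorem 4

Let $q=1+1/p$, and let $J\ge0$ be the least integer with $q^J\ge1+\log_2\kappa$. Set
$$\lambda_j=2^{q^j},\qquad\Lambda_j=2^{p-1}\lambda_j,\qquad\Pi_j=\prod_{i<j}\lambda_i=2^{p(q^j-1)}.$$
In particular, $\Pi_J\ge\kappa$.

**The estimator.** For $0\le j\le J$, we define a procedure $\mathcal G_j(z)$ that estimates $\nabla f(z)$. It first steers to $z$, as in Appendix C, and reaches an iterate $x$. Put $e=z-x$, so that $\|e\|\le\delta$.

If $j=J$, the procedure returns $\nabla f(x)$. Otherwise it makes $p-1$ recursive calls and returns
$$\mathcal G_j(z)=\alpha_0\nabla f(x)+\sum_{i=1}^{p-1}\alpha_i\,\mathcal G_{j+1}(x+i\Lambda_je).$$
Here $\alpha_0,\dots,\alpha_{p-1}$ are the Lagrange basis polynomials for the nodes $0,\Lambda_j,\dots,(p-1)\Lambda_j$, evaluated at $1$.

A call to $\mathcal G_0$ uses $N=\sum_{j=0}^J(p-1)^j\le p^J$ iterations. Since $q^J\le q(1+\log_2\kappa)$, this gives the stated bound on $N$.

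**Its error.** For $i\ge1$,
$$|\alpha_i|=\frac1{i\Lambda_j}\prod_{\substack{1\le h\le p-1\\h\ne i}}\frac{h-1/\Lambda_j}{|h-i|}\le\frac1{\Lambda_j}\binom{p-1}i,$$
so $\sum_{i\ge1}|\alpha_i|\le1/\lambda_j$.

For each unit vector $v$, the function $\tau\mapsto\langle v,\nabla f(x+\tau e)\rangle$ has an $M\delta^p$-Lipschitz derivative of order $p-1$. Its interpolation error at $\tau=1$ is therefore at most
$$\frac{M\delta^p}{p!}\prod_{i=0}^{p-1}|1-i\Lambda_j|\le M\delta^p\Lambda_j^{p-1}.$$

Let $E_j$ be the supremum of $\|\mathcal G_j(z)-\nabla f(z)\|$ over all targets and all starting iterates. We have shown that
$$E_J\le L\delta,\qquad E_j\le M\delta^p\Lambda_j^{p-1}+E_{j+1}/\lambda_j.$$
The ratios $\lambda_j^{p-1}/\Pi_j=2^{p-q^j}$ are summable. Unrolling the recursion gives
$$E_0\le2^{(p-1)^2}M\delta^p\sum_{j\ge0}2^{p-q^j}+\frac{L\delta}{\Pi_J}\le C_pM\delta^p+\mu\delta.$$

**The scheme.** The worker keeps $y^0=x^0$ and $y^{l+1}=y^l-\mathcal G_0(y^l)/L$ in its memory. Lemma 1 gives
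$$\|y^l-x^\star\|\le(1-1/\kappa)^l\|x^0-x^\star\|+E_0/\mu,$$
and $E_0/\mu\le C_p\nu\delta+\delta$. The first iterate produced by the call $\mathcal G_0(y^l)$ is $x^{lN+1}$, which lies within $\delta$ of $y^l$. ∎
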